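# Two Triangle-Wave Blocks Are Dense in $L^2[0,1]$, and a Fixed Number Attain the Optimal ReLU Rate on Hölder Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Milkert, Hyde, and Laine parameterize a narrow ReLU network by the peaks of composed triangle functions. The resulting block has exponentially many linear regions, but it computes only a restricted family of concave functions. We determine how much of this restriction survives when a fixed number of blocks are combined. First, differences of two blocks with a rescaled input are dense in $L^p[0,1]$ for $1\le p<\infty$, while one block is not enough. At depth $3m$, their closure already contains every piecewise affine function with $m$ pieces. Second, consider feedforward networks of a fixed, sufficiently large number of blocks of depth at most $d$, joined by weights of size at most $B$. Their worst-case uniform error on the $r$-Hölder ball in dimension $D$ has exact order $\min\{d,\log B\}^{-2r/D}$, for every $r>0$. With exponentially large weights, this is the best rate of any ReLU architecture with $O(d)$ weights. If the peaks are chosen before the target, the exact order is $\min\{d,\log B\}^{-r/D}$. These results concern approximation and give no guarantee for training.

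## 1 Introduction

Composing triangle functions doubles the number of linear regions with each layer, and a suitable sum of the resulting waves converges to a parabola (Telgarsky, 2015; Yarotsky, 2017). Milkert et al. (2025) make this construction trainable. They let the peak of each triangle move, and they derive from the peaks the scales that keep the infinite-depth limit differentiable. We call such a network a *block*.

A block has one parameter per layer, and its fine structure repeats on every coarse linear region. Milkert et al. observe that blocks are therefore not dense. They handle other targets by subtracting two blocks, or by using blocks as activation functions in a larger network. They ask for a dense family of one-dimensional functions that deep networks of this kind represent efficiently.

Each block has so little freedom that one would expect their number to grow with the desired accuracy. We show that it need not, even though every block keeps the prescribed scales. Our contributions are:

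- **Two blocks are dense.** In $L^p[0,1]$ with $1\le p<\infty$, differences of two blocks of depth $3m$ approximate any piecewise affine function with $m$ pieces arbitrarily well. The number two is optimal, and the depth is optimal up to a constant factor (Section 4).
- **A fixed number of blocks attain the optimal rate.** On Hölder balls of any smoothness and dimension, we find the exact order of the uniform error in terms of the block depth and the size of the connecting weights. With exponentially large weights it matches the best rate of unconstrained ReLU networks (Section 5).
- **Trainable peaks double the exponent.** The best peaks chosen independently of the target give exactly half the exponent (Section 5).

Both constructions subtract nearly equal blocks and amplify the difference. Our lower bound shows that, for a fixed number of blocks, the optimal rate cannot be reached without exponentially large weights. All proofs are in Appendix A.

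## 2 Related Work

### 2.1 Function Approximation

Daubechies et al. (2022) study weighted sums of symmetric triangle waves, known as the Takagi class. Exact representations of this type are rigid. He et al. (2022) prove a quadratic rigidity theorem for the symmetric triangle. Huang and Zhang (2026) show that a $C^3$ function given by a geometrically weighted sum of iterates of one piecewise linear map is at most quadratic. Our density theorem is compatible with these results because our peaks vary with the layer and with the accuracy.

For unconstrained ReLU architectures with $W$ weights, VC dimension limits the uniform rate on the $r$-Hölder ball to $W^{-2r/D}$ (Yarotsky, 2017; Yarotsky and Zhevnerchuk, 2020). Yarotsky (2018) attains this rate for $r\le1$, using the bit extraction of Bartlett et al. (1998). Yarotsky and Zhevnerchuk (2020) and Lu et al. (2021) treat higher smoothness up to logarithms, and Siegel (2023) removes the logarithms. We borrow their plan of storing many grid values in one real number and repairing cell boundaries with a median. Their storage and decoding networks are not made of a bounded number of blocks, so we replace both.

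Our decoder adapts higher-order sigma–delta quantization (Daubechies and DeVore, 2003), which Güntürk and Li (2021) applied to networks with one-bit weights. Our storage step uses the fact that dilates of a nearly sinusoidal wave are nearly orthogonal, as in Daubechies et al. (2022).

### 2.2 Networks with Few Neurons or Few Trainable Parameters

Specially designed activations can make a network of fixed size universal (Maiorov and Pinkus, 1999; Yarotsky, 2021), even with two hidden neurons in one dimension (Guliyev and Ismailov, 2018). Li et al. (2026) find the sharp dependence on weight size for $r\le1$. At fixed size their $L^p$ error has order $(\log B)^{-r/D}$, and no fixed Hölder activation does better. Blocks with trainable peaks are not subject to that bound, since each has about $d$ parameters of its own.

Zhang (2026) proves the rate $(W\min\{M,W\})^{-r/D}$ for $r\le1$, when the $W$ weights of a freely designed ReLU architecture depend affinely on $M$ trainable numbers. Our two rates correspond to the two endpoints of this law. We obtain them for every $r>0$, within a prescribed parameterization, and with the sharp dependence on the connecting weights.

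## 3 Blocks and Block Networks

For $b\in(0,1)$, the triangle function with peak $b$ is
$$T_b(y)=\min\Big\{\frac yb,\ \frac{1-y}{1-b}\Big\},\qquad y\in[0,1].$$
We write $T=T_{1/2}$, and $T^k$ for its $k$-th iterate. Given peaks $a=(a_0,\dots,a_d)\in(0,1)^{d+1}$, put
$$W_{-1}(y)=y,\qquad W_i=T_{a_i}\circ W_{i-1},\qquad \gamma_k=\prod_{j<k}a_j(1-a_j).$$
The **block** of depth $d$ with these peaks is
$$F_a=\sum_{i=0}^{d-1}s_iW_i,\qquad s_i=a_{i+1}\gamma_{i+1}.$$
These scales satisfy $s_{i+1}=s_i(1-a_{i+1})a_{i+2}$. This is the rule of Milkert et al. (2025, Theorem 3.1), and it determines the scales up to a common factor. Since $F_a(0)=F_a(1)=0$, we extend $F_a$ by zero to $\mathbb R$, which amounts to clipping its input. A block is a ReLU network with $O(d)$ weights.

A **block network** with $n$ blocks computes
$$z_j=F^{(j)}\big(\ell_j(x,z_1,\dots,z_{j-1})\big),\qquad j=1,\dots,n,$$
and outputs $\ell_{n+1}(x,z_1,\dots,z_n)$. Each block $F^{(j)}$ has its own peaks and depth. The maps $\ell_j$ are affine, so skip connections are allowed. Their coefficients, including constant terms, are the *weights*.

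### 3.1 Moving the Peaks

The scales decay at least as fast as $4^{-i}$, so the late layers of a single block barely affect its output. Subtracting a second block removes this decay, because
$$\frac{F_{a+\tau v}-F_a}{\tau}\longrightarrow\sum_kv_k\frac{\partial F_a}{\partial a_k}\qquad(\tau\to0),$$
and the coefficients $v_k$ are arbitrary. Differentiating in a parameter is a classical device in density proofs (Pinkus, 1999). The work lies in finding peaks $a$ at which these derivatives span a useful space. Section 4 uses peaks close to $0$, and Section 5 uses peaks close to $1/2$.

## 4 One-Dimensional Approximation

**Theorem 4.1.** *Let $1\le p<\infty$.*

*(a) Let $g$ be affine on each interval of a partition of $[0,1]$ into $m$ intervals, with jumps allowed. Then $g$ is an $L^p$-limit of functions*
$$x\mapsto c\,\big(F_{a'}(\eta x)-F_a(\eta x)\big),\qquad c\in\mathbb R,\quad 0<\eta\le1,$$
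*where both blocks have depth $3m$. Hence these differences, taken over all depths, are dense in $L^p[0,1]$.*

*(b) Block networks with one block, of any depth, are not dense in $L^p[0,1]$.*

*(c) Consider the functions $c_1F_a(w_1x+b_1)+c_2F_{a'}(w_2x+b_2)+c_3x+c_4$ with blocks of depth at most $d$. If their $L^p$-closure contains every $g$ as in (a), then $d\ge m-5$.*

Thus the closure of two blocks contains every shallow univariate ReLU network of comparable size. In particular, it approximates each $C^2$ function with $L^p$ error $O(d^{-2})$. The proof also shows that a *single* sum $\sum_ic_iW_i(\eta x)$ suffices if its scales are free, as in the unregularized variant of Milkert et al.

The construction squeezes $[0,1]$ into a tiny neighborhood of the fixed point $0$. A peak placed inside that neighborhood stretches the first piece of the partition over all of $[0,1]$, while the other pieces stay compressed. The pieces are released in this way one at a time. A triangle with a tiny peak acts on a released piece almost as $y\mapsto1-y$, so two consecutive waves sum to almost $1$ there. On the compressed pieces, both waves can be kept near $0$. Sums of consecutive waves therefore produce indicator functions.

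## 5 Extension to Higher Dimensions and Uniform Error

Let $r>0$ and $\nu=\lceil r\rceil$. The Hölder ball $\mathcal H^r$ consists of the functions on $[0,1]^D$ whose derivatives of order at most $\nu-1$ are bounded by $1$, and whose derivatives of order $\nu-1$ are Hölder with exponent $r-\nu+1$ and constant $1$.

Let $\mathbf F$ range over lists of $n$ blocks of depth at most $d$. Let $w$ range over weights bounded by $B$ in absolute value, and write $G_{\mathbf F,w}$ for the resulting network. We compare trainable and frozen peaks through
$$E(n,d,B)=\sup_{f\in\mathcal H^r}\ \inf_{\mathbf F,w}\|f-G_{\mathbf F,w}\|_\infty,\qquad
E_{\rm fr}(n,d,B)=\inf_{\mathbf F}\ \sup_{f\in\mathcal H^r}\ \inf_w\|f-G_{\mathbf F,w}\|_\infty .$$

**Theorem 5.1.** *For every $D\ge1$ and $r>0$ there is $n_0$ such that, for every $n\ge n_0$, $d\ge1$, and $B\in[2,\infty]$,*
$$E(n,d,B)\asymp\min\{d,\log B\}^{-2r/D},\qquad E_{\rm fr}(n,d,B)\asymp\min\{d,\log B\}^{-r/D}.$$
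*The implied constants depend only on $n$, $D$, and $r$. The lower bounds hold for every $n\ge1$.*

At depth $O(N)$, the first rate requires recovering about $N^2$ grid values of $f$. We divide them into $N$ segments of length $N$. Each segment is encoded by a polynomial of fixed degree and one point of $[0,1]$, whose orbit under $T$ is steered to follow the segment. A pair of blocks decodes it by summing along the orbit. The $N$ codes are themselves stored in the peaks of other pairs of blocks. A de Bruijn sequence makes this storage well conditioned at depth $O(N)$, so no logarithm is lost. With frozen peaks, the same decoder handles a single segment whose code is held in the weights.

## 6 Concluding Remarks

The shape restrictions on one block do not persist in small networks of blocks. Two blocks are dense in $L^p[0,1]$ for finite $p$, and a fixed number attain the optimal ReLU rate on each Hölder ball. The price is conditioning. With a fixed number of blocks and weights polynomial in $d$, the worst-case error falls only as a power of $\log d$.

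We have not determined whether a bounded number of blocks in a single hidden layer is dense in the uniform norm. Theorem 5.1 obtains uniform error by composing blocks. We also make no claim that gradient descent finds our parameters, and our lower bounds do not cover the later training phase in which Milkert et al. release the raw weights.

## A Constructions and Theory

### A.1 Basic Properties of Blocks

Define the tails of a block on $[0,1]$ by
$$\Psi_d(y)=a_dy,\qquad \Psi_k(y)=a_ky+a_k(1-a_k)\Psi_{k+1}(T_{a_k}y).$$
For $0\le k\le d$,
$$a_0y+F_a(y)=\sum_{j<k}\gamma_ja_jW_{j-1}(y)+\gamma_k\Psi_k(W_{k-1}(y)).\tag{1}$$
For $k=d$ this is the definition of $F_a$, and the recursion shows that the right side does not depend on $k$.

**Lemma A.1.** *Each $\Psi_k$ is concave, has slopes in $[0,1]$, and satisfies $\Psi_k(0)=0$ and $\Psi_k(1)=a_k$. Each block is concave on $[0,1]$, and is $1$-Lipschitz and bounded by $1$ on $\mathbb R$. Truncating it to the peaks $a_0,\dots,a_k$ changes it by at most $4^{-k}$.*

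*Proof.* Use downward induction on $k$, writing $b=a_k$ and $z=T_b(y)$. To the left of $b$, the slope of $\Psi_k$ is $b+(1-b)\Psi_{k+1}'(z)\in[b,1]$. To the right it is $b-b\Psi_{k+1}'(z)\in[0,b]$. Both expressions are nonincreasing in $y$. The endpoint values follow from $T_b(0)=T_b(1)=0$. The remaining claims follow from $F_a(y)=\Psi_0(y)-a_0y$ and $s_i\le4^{-i-1}$. ∎

The next lemma says that moving a peak isolates one wave, provided the following peak is small.

**Lemma A.2.** *For $1\le k\le d$ and all but finitely many $y\in[0,1]$,*
$$\frac{\partial F_a}{\partial a_k}(y)=\gamma_k\big(W_{k-1}(y)+\varepsilon_k(y)\big),$$
*where $|\varepsilon_k|\le2a_{k+1}$ for $k<d$, and $\varepsilon_d=0$. For $1\le p<\infty$, $0<\eta\le1$, and any real $c_k$, the function $\sum_{k=1}^dc_k(W_{k-1}+\varepsilon_k)(\eta x)$ is an $L^p[0,1]$-limit of differences $c(F_{a'}(\eta x)-F_a(\eta x))$ of depth $d$.*

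*Proof.* Exclude the endpoints and the finitely many $y$ with $W_{i-1}(y)=a_i$ for some $i$. At any other point, $F_a(y)$ is smooth in $a$ near the given peaks.

In (1), only $\Psi_k$ depends on $a_k$, so the case $k=d$ is immediate. For $k<d$, put $b=a_k$, $u=W_{k-1}(y)$, and $z=T_b(u)$. Then
$$\partial_b\Psi_k(u)=u+(1-2b)\Psi_{k+1}(z)+\zeta\,z\Psi_{k+1}'(z),$$
where $\zeta=b-1$ if $u<b$, and $\zeta=b$ if $u>b$. Lemma A.1 gives $0\le z\Psi'_{k+1}(z)\le\Psi_{k+1}(z)\le a_{k+1}$, which bounds $\varepsilon_k$.

Now take $v_0=0$ and $v_k=c_k/\gamma_k$. The map $a\mapsto F_a(y)$ is locally Lipschitz, uniformly in $y$. Hence $(F_{a+\tau v}-F_a)(\eta x)/\tau$ stays bounded as $\tau\to0$, and it converges almost everywhere to the stated sum. Dominated convergence completes the proof. ∎

### A.2 Density of Two Blocks

*Proof of Theorem 4.1.* (a) Let the partition be $0=t_0<\dots<t_m=1$. Put $I_j=(t_{j-1},t_j)$ and $\lambda_j(x)=(x-t_{j-1})/(t_j-t_{j-1})$. For $0<\delta\le2^{-m-1}$, define
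$$\eta_0=\delta^{m+1},\qquad\alpha_j=\eta_{j-1}(t_j-t_{j-1}),\qquad\eta_j=\frac{\eta_{j-1}}{(1-\alpha_j)(1-\delta)\delta}.$$
Induction on $j\le m$ gives $\alpha_j\le\delta$ and $\eta_j\le(2/\delta)^j\delta^{m+1}\le2^m\delta<1$. Use the peaks
$$a=(\alpha_1,\delta,\delta,\ \alpha_2,\delta,\delta,\ \dots,\ \alpha_m,\delta,\delta,\ \delta).$$
They define a block of depth $3m$, and all of them are at most $\delta$. Let $U_j,V_j,Z_j$ denote $W_{3j-3},W_{3j-2},W_{3j-1}$ evaluated at $\eta_0x$, and let $Z_0=\eta_0x$.

We claim that $Z_j=\eta_j(x-t_j)$ on $[t_j,1]$. This holds for $j=0$. If it holds for $j-1$, then $U_j=\lambda_j$ on $I_j$, while on $[t_j,1]$ we compute in turn
$$U_j=1-\delta(1-\delta)\eta_j(x-t_j)\ge\delta,\qquad V_j=\delta\eta_j(x-t_j)\le\delta,\qquad Z_j=\eta_j(x-t_j).$$
This proves the claim.

Fix $x\in I_i$ and let $\delta\to0$. Then $Z_0\to0$, and $(U_j,V_j,Z_j)\to(1,0,0)$ for $1\le j<i$. Next, $U_i=\lambda_i(x)\in(0,1)$. All later peaks tend to zero, so the limits of the later waves alternate between $1-\lambda_i(x)$ and $\lambda_i(x)$. Consequently, boundedly and almost everywhere,
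$$V_j+Z_j\longrightarrow\mathbf 1_{[0,t_j]},\qquad V_m+Z_m-Z_{j-1}-U_j\longrightarrow(1-\lambda_j)\mathbf 1_{I_j}.$$
The term $Z_0$ may be omitted, since it tends to zero.

These $2m$ limits span the piecewise affine functions on the partition. There are therefore coefficients $c_k$, independent of $\delta$, with
$$\sum_{k=1}^{3m}c_kW_{k-1}(\eta_0x)\longrightarrow g\quad\text{in }L^p.$$
By Lemma A.2, this sum is within $2\delta\sum_k|c_k|$ of the closure of the two-block differences. Hence $g$ lies in that closure. Density follows because step functions are dense.

(b) A one-block network has the form $cF_a(wx+b)$ plus an affine function. There are at most two points where $wx+b$ enters or leaves $[0,1]$. So the network is convex or concave on at least one of the three thirds of $[0,1]$. The convex functions on an interval form a closed subset of $L^p$, being characterized by a nonnegative distributional second derivative, and so do the concave functions. The function $\sin6\pi x$ is neither convex nor concave on any third. It therefore has positive distance from all one-block networks.

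(c) Fix a partition, and map $g$ to its $2m$ moments $\int_{I_j}g$ and $\int_{I_j}xg$. This map is continuous on $L^p$ and sends the piecewise affine functions onto $\mathbb R^{2m}$. The functions in (c) have at most $2d+10$ real parameters. Their breakpoints and their values at those points are semialgebraic in the parameters, and hence so are their moments. The attainable moments thus form a semialgebraic set of dimension at most $2d+10$. Such a set can be dense in $\mathbb R^{2m}$ only if $2d+10\ge2m$. ∎

### A.3 Arithmetic with a Bounded Number of Blocks

From here on, $N\ge2$ is a power of two. Constants never depend on $N$ or on the target $f$.

Consider a map $\varphi:X\to\mathbb R$ of a fixed number of variables, where $\varphi$ and $X$ may depend on $N$ and $f$. Call it **cheap** if there is a constant $n$ with the following property. For every $A\ge1$ there is a constant $C_A$ such that $\varphi$ is within $2^{-AN}$, on $X$, of a network with $n$ blocks of depth at most $C_AN$ and weights at most $2^{C_AN}$.

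A composition of cheap maps is cheap whenever the inner maps take values in the domain of the outer one. To see this, first approximate the outer map. By Lemma A.1, the resulting network is $2^{O(N)}$-Lipschitz on its whole input space. Then approximate the inner maps with a large enough $A$ to absorb that constant. Merging adjacent affine maps keeps the weights at $2^{O(N)}$.

**Lemma A.3.**

*(i) A polynomial of fixed degree is cheap if its coefficients and arguments are bounded by $2^{O(N)}$.*

*(ii) The median of a fixed odd number of arguments bounded by $2^{O(N)}$ is computed exactly by a fixed number of depth-one blocks with weights $2^{O(N)}$.*

*(iii) Let $2\le M\le N^2$ be a power of two, and let $\tau\ge2^{-O(N)}$. The map returning $j\in\{0,\dots,M-1\}$ whenever $[y,y+\tau]\subset[j/M,(j+1)/M]$ is cheap on the set of such $y$.*

*Proof.* The block of depth $q$ with all peaks $1/2$ is $S_q=\frac12\sum_{i=1}^q4^{-i}T^i$. It is the piecewise linear interpolant of $y(1-y)/2$ at the multiples of $2^{-q}$ (Yarotsky, 2017). For $|u|\le R$ and $y=\frac12+\frac u{2R}$, this gives
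$$u^2=R^2(1-8S_q(y))+O(R^24^{-q}),\qquad|u|=R(1-8S_1(y)).$$
Squares give products by polarization, proving (i). Absolute values give maxima and minima, hence sorting, proving (ii). For (iii), take $2^q=M$ and use
$$\frac{S_q(y+\tau)-S_q(y)}\tau=\frac12-\frac{2j+1}{2M}.\qquad∎$$

Perturbing the symmetric block produces the function
$$H(y)=\begin{cases}2y^2,&0\le y\le\frac12,\\1-2(1-y)^2,&\frac12\le y\le1,\end{cases}$$
which is an increasing, $2$-Lipschitz bijection of $[0,1]$.

**Lemma A.4.** *If $L=O(N)$ and $|c_k|\le2^{O(N)}$, then $y\mapsto\sum_{k=1}^Lc_kH(T^ky)$ is cheap on $[0,1]$.*

*Proof.* Temporarily allow infinite sequences of peaks that are eventually $1/2$. Suppose $a_k=b$ and all later peaks equal $1/2$. Then $\Psi_{k+1}(y)=y-y^2/2$, and (1) holds with $\Psi_k$ equal to
$$\psi_b(y)=\begin{cases}y-\dfrac{1-b}{2b}\,y^2,&y\le b,\\[2mm] b-\dfrac b{2(1-b)}(1-y)^2,&y\ge b.\end{cases}$$
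The derivatives of these two expressions in $b$ are $y^2/(2b^2)$ and $1-(1-y)^2/(2(1-b)^2)$. They agree at $b=y$. Hence $\partial_b\psi_b(y)$ is Lipschitz in $b\in[\frac14,\frac34]$, uniformly in $y$, and
$$\psi_b-\psi_{1/2}=(b-\tfrac12)H+O\big((b-\tfrac12)^2\big).$$

Set $a_k=\frac12+\tau4^kc_k$ for $1\le k\le L$, and leave the other peaks at $1/2$. Take $\tau>0$ small enough that $\rho=\max_k|a_k-\frac12|\le\frac14$. Switch on the perturbations in the order $k=1,\dots,L$. By (1), step $k$ changes the block by
$$\gamma_k(\psi_{a_k}-\psi_{1/2})\circ W_{k-1},$$
where $\gamma_k$ and $W_{k-1}$ belong to the final sequence $a$.

We have $0\le4^{-k}-\gamma_k\le4^{1-k}k\rho^2\le\rho^2$. Also $|W_{k-1}-T^k|=O(2^k\rho)$, because $T$ is $2$-Lipschitz and $|T_{a_j}-T|=O(\rho)$. So step $k$ contributes $\tau c_kH\circ T^k+O(\rho^2)$. Summing gives
$$\frac{F_a-S_\infty}\tau=\sum_{k=1}^Lc_kH\circ T^k+O(L\rho^2/\tau).$$
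The error is $2^{O(N)}\tau$. Truncating both blocks at depth $d$ adds at most $2\cdot4^{-d}/\tau$. Choose $\tau=2^{-CN}$ and $d=2CN$, with $C$ a sufficiently large integer. ∎

### A.4 Storing a Table in the Peaks

**Lemma A.5.** *Every map $\{0,\dots,N-1\}\to\mathbb R$ with values bounded by $2^{O(N)}$ is cheap.*

*Proof.* After shifting the input, write the table as $k\mapsto\theta_k$ for $1\le k\le N$. Let $h$ be the even, $2$-periodic extension of $H-\frac12$. Since $T^iy=\operatorname{dist}(2^iy,2\mathbb Z)$, we have $H(T^iy)=\frac12+h(2^iy)$.

Put $M=16N=2^q$. There is a binary word of length $M+q-1$ that contains every binary word of length $q$ as a consecutive subword (de Bruijn, 1946). Let $\xi<1/M$ be the number whose binary expansion consists of $q$ zeros followed by this word. The points
$$t_i=2^{q+i}\xi\bmod2,\qquad i=1,\dots,M,$$
then lie one in each of the $M$ equal subintervals of $[0,2)$.

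We show that the matrix $Q=(h(kt_i))_{i\le M,\,k\le N}$ has smallest singular value at least $1/8$. The function $h$ is $C^1$, has mean zero, and satisfies $h''=4\operatorname{sgn}\cos\pi t$ almost everywhere. Therefore
$$h(t)=-\kappa\sum_{j\ge1\text{ odd}}\frac{(-1)^{(j-1)/2}}{j^3}\cos\pi jt,\qquad\kappa=\frac{16}{\pi^3}>\frac12 .$$
For $\lambda\in\mathbb R^N$, let $P(t)=\sum_k\lambda_k\cos\pi kt$ and $\phi(t)=\sum_k\lambda_kh(kt)$. Use the normalized $L^2$ norm on $[0,2]$. Every dilate $P(jt)$ has norm $\|P\|=|\lambda|_2/\sqrt2$, and its derivative has norm at most $\pi jN\|P\|$. The triangle inequality gives
$$\|\phi\|\ge\kappa\Big(1-\sum_{j\ge3\text{ odd}}j^{-3}\Big)\|P\|\ge0.9\,\kappa\|P\|,\qquad
\|\phi'\|\le\kappa\pi N\,\frac{\pi^2}8\|P\|\le4\kappa N\|P\|.$$
Replace $\phi$ on each subinterval by its value at the point $t_i$ in that subinterval. By Cauchy–Schwarz, the change has norm at most $(2/M)\|\phi'\|\le0.5\,\kappa\|P\|$. Hence
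$$|Q\lambda|_2\ge\max_i|\phi(t_i)|\ge0.4\,\kappa\|P\|\ge|\lambda|_2/8 .$$

It follows that $Q^{\top}c=\theta$ has a solution with $|c|_2\le8|\theta|_2$. For this solution,
$$\theta_k=\sum_{i=1}^Mc_i\Big(H\big(T^{q+i}(k\xi)\big)-\tfrac12\Big).$$
Since $k\xi\in[0,1]$ and $q+M=O(N)$, Lemma A.4 applies. ∎

### A.5 Decoding a Smooth Sequence from One Orbit

Put $q=\nu+3$ and $\nabla y_l=y_l-y_{l-1}$. For $l\in\{0,\dots,N-1\}$, $\theta\in[0,1]$, and $\beta\in\mathbb R^{\nu+1}$, define
$$\operatorname{Dec}(l,\theta,\beta)=\sum_{i=0}^\nu\beta_il^i+\sum_{i=1}^{2N}\binom{2N-i+\nu-1}{\nu-1}H\Big(T^{qi}\big(2^{q(l-2N)}\theta\big)\Big).\tag{2}$$
This map is cheap for $|\beta_i|\le2^{O(N)}$. Lemma A.5 supplies the factor $2^{q(l-2N)}$, Lemma A.3 supplies the products, and Lemma A.4 supplies the second sum.

**Lemma A.6.** *Let $(y_l)_{l\in\mathbb Z}$ be bounded, with $|\nabla^\nu y_l|\le\frac14$ for all $l$. There are $\theta\in[0,1]$ and $\beta$, with $|\beta_i|\le C(1+\sup_l|y_l|)$, such that*
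$$|\operatorname{Dec}(l,\theta,\beta)-y_l|\le C\qquad(0\le l<N).$$
*The constant $C$ depends only on $\nu$.*

*Proof.* We construct points $u_l\in[0,1]$ and errors $|v_l|\le2^{-\nu-2}$ such that
$$T^qu_l=u_{l+1},\qquad H(u_l)-\tfrac12=\nabla^\nu(y+v)_l\qquad(0\le l<N).\tag{3}$$
Start with $u_N=0$ and $v_{N-\nu}=\dots=v_{N-1}=0$, and work backward from $l=N-1$. At step $l$, the number
$$z=\tfrac12+\nabla^\nu y_l+\sum_{i=0}^{\nu-1}(-1)^i\binom\nu iv_{l-i}$$
is already determined and lies in $[0,1]$. The map $T^q$ sends each closed dyadic interval of length $2^{-q}$ onto $[0,1]$. In one such interval containing $H^{-1}(z)$, choose $u_l$ with $T^qu_l=u_{l+1}$. Then $|H(u_l)-z|\le2^{1-q}=2^{-\nu-2}$. Setting $v_{l-\nu}=(-1)^\nu(H(u_l)-z)$ gives (3).

Let $\theta=u_0$, and extend the orbit backward by $u_j=2^{qj}\theta$ for $j<0$. For these indices $H(u_j)\le2\cdot4^{qj}$, so the sums
$$\sigma_l=\sum_{j\le l}\binom{l-j+\nu-1}{\nu-1}H(u_j)\qquad(l<N)$$
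converge absolutely. Pascal's rule gives $\nabla^\nu\sigma_l=H(u_l)$. By (3), $\nabla^\nu(y+v-\sigma)_l=-\frac12$ for $0\le l<N$.

Thus $y_l+v_l-\sigma_l$ agrees, for $-\nu\le l<N$, with a polynomial $\sum_{i=0}^\nu\beta_il^i$ whose leading coefficient is $-1/(2\,\nu!)$. The other coefficients are determined by the values at $l=-\nu,\dots,-1$, where $|\sigma_l|\le C$. This bounds $\beta$.

Finally, the second sum in (2) is the part of $\sigma_l$ with $j>l-2N$. Each omitted term has $t=-j\ge2N-l>l$, so the omitted terms total at most
$$2\sum_{t\ge1}\binom{2t+\nu-1}{\nu-1}4^{-qt}\le C.$$
Together with the bound on $v_l$, this proves the lemma. ∎

### A.6 The Upper Bounds

*Proof of the upper bounds in Theorem 5.1.* Let $f\in\mathcal H^r$, and change variables by $u_i=\frac14+\frac{x_i}2$. Whitney's theorem extends a Hölder function from a cube to $\mathbb R^D$ with a bounded increase in norm (Stein, 1970, Chapter VI). After multiplying by a cutoff, we obtain $g$ with $r$-Hölder norm $O(1)$, supported in $[\frac18,\frac78]^D$, such that $g(u)=f(x)$ for $x\in[0,1]^D$.

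Let $K$ be the largest power of two with $K^D\le N^2$. Assume $N$ is large enough that $K\ge16\nu$.

**Grid values.** Number the points $j\in\{0,\dots,K-1\}^D$ by $J(j)=\sum_iK^{i-1}j_i$. Put $Y_{J(j)}=g(j/K)$, and put $Y_J=0$ for all other integers $J$. Any $\nu+1$ consecutive indices either lie in one row of the grid, or carry only zero values because of the support of $g$. Taylor's theorem therefore gives $|\nabla^\nu Y_J|\le\omega/4$ for all $J$, where $\omega=C_0K^{-r}$.

For each $0\le k<N$, apply Lemma A.6 to $y_l=Y_{kN+l}/\omega$. This gives a code $(\theta^k,\beta^k)$ whose entries are at most polynomially large in $N$. Define
$$\widehat Y(kN+l)=\omega\operatorname{Dec}(l,\theta^k,\beta^k),\qquad0\le k,l<N.$$
Then $|\widehat Y(J)-Y_J|=O(K^{-r})$. The map $\widehat Y$ is cheap. Indeed, Lemma A.3(iii), with $y=J/N^2$, $\tau=N^{-2}$, and $M=N$, returns $k$. We then have $l=J-kN$, and $\nu+2$ tables from Lemma A.5 return the code.

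**Interpolation.** Put $\tau=1/((2D+1)K)$. For $\mu=0,\dots,2D$, let $X_\mu$ be the set of $x\in[0,1]^D$ for which none of the open intervals
$$\big(u_i+\mu\tau,\ u_i+(\mu+1)\tau\big),\qquad i=1,\dots,D,$$
contains a multiple of $1/K$. Each coordinate excludes at most one $\mu$. So every $x$ belongs to at least $D+1$ of these sets.

On $X_\mu$, Lemma A.3(iii) returns integers $j_i\ge0$ with $|Ku_i-j_i|\le1$. In particular, $j_i+\nu-1<K$. Let $\Lambda_0,\dots,\Lambda_{\nu-1}$ be the Lagrange polynomials for the nodes $0,\dots,\nu-1$. The map
$$G_\mu(x)=\sum_{e\in\{0,\dots,\nu-1\}^D}\widehat Y\big(J(j+e)\big)\prod_{i=1}^D\Lambda_{e_i}(Ku_i-j_i)$$
is cheap on $X_\mu$. The interpolation weights are bounded, the nodes are within $O(1/K)$ of $u$, and the interpolation reproduces the Taylor polynomial of $g$ at $u$ of degree $\nu-1$. Hence $|G_\mu-f|=O(K^{-r})$ on $X_\mu$.

**Median.** Choose a block network within $2^{-N}$ of $G_\mu$ on $X_\mu$. On the whole cube it is bounded by $2^{O(N)}$. By Lemma A.3(ii), we can take the exact median of these $2D+1$ networks. At every $x$, a majority of them have error $O(K^{-r})$, so the median does too.

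We have obtained error $O(N^{-2r/D})$ with a fixed number of blocks, depth at most $C_1N$, and weights at most $2^{C_1N}$. Take $N$ to be the largest power of two not exceeding $\min\{d,\log_2B\}/C_1$. If this is too small for the construction, the zero network gives the bound after adjusting the constant. Unused blocks receive zero weights.

**Frozen peaks.** Take instead the largest power of two $K$ with $K^D\le N$. Only the segment $k=0$ is then needed, so no table of codes is required. Regard $(\theta^0,\beta^0)$ as additional inputs, ranging over a box that does not depend on $f$. The whole network is then independent of $f$. Substituting the actual code changes only the constant terms of the affine maps, by at most $2^{O(N)}$. The error is $O(K^{-r})=O(N^{-r/D})$, and we choose $N$ as before. ∎

### A.7 The Lower Bounds

We use the following result of Goldberg and Jerrum (1995, Theorem 2.2). Suppose a family of sets has $k$ real parameters, and membership is given by a Boolean formula in $s$ polynomial equalities or inequalities of degree at most $\ell$. Then the VC dimension of the family is at most $2k\log_2(8e\ell s)$.

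**Lemma A.7.** *Fix $n$ and $D$. For networks $G$ with $n$ blocks of depth at most $d$ and arbitrary weights, the sets $\{G>0\}$ have VC dimension $O(d^2)$. For any fixed list of such blocks, they have VC dimension $O(d)$, uniformly in the list.*

*Proof.* For each block, specify either on which side of $[0,1]$ its input falls, or which branch it uses in each triangle. There are $2^{O(d)}$ specifications in total. The statement $G(x)>0$ is a disjunction over them. Each term asserts that the specified branches are the correct ones and that the resulting output is positive.

For fixed blocks, these are polynomial inequalities of degree $O(1)$ in $x$ and the $O(1)$ weights. For variable blocks, treat $a_i$, $1/a_i$, $1/(1-a_i)$, and $s_i$ as independent parameters, padding shorter blocks with zero scales. This only enlarges the family. It gives $O(d)$ parameters and degree $O(d)$. In both cases $s=2^{O(d)}$, and the cited bound applies. ∎

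*Proof of the lower bounds in Theorem 5.1.* Fix a smooth function $\chi$, compactly supported in $(0,1)^D$ and equal to $1$ at the center. For a small constant $c>0$, all the functions
$$cM^{-r}\sum_{j\in\{0,\dots,M-1\}^D}\pm\chi(Mx-j)$$
belong to $\mathcal H^r$. A class that approximates each of them with error less than $cM^{-r}$ shatters the $M^D$ cell centers. By Lemma A.7,
$$E(n,d,\infty)\ge c'd^{-2r/D},\qquad E_{\rm fr}(n,d,\infty)\ge c'd^{-r/D}.\tag{4}$$
These bounds also hold for finite $B$.

Now let $B<\infty$, and truncate every block to depth at most $k$. By Lemma A.1, the change $\Delta_j$ in the output of block $j$ satisfies
$$\Delta_j\le4^{-k}+B\sum_{i<j}\Delta_i.$$
So $\Delta_j\le4^{-k}(1+B)^{j-1}$, and the network output changes by at most $4^{-k}(1+B)^n$.

Choose a constant $k_0$ such that $2^{-k}\le\frac12c'k^{-2r/D}$ for all $k\ge k_0$. Take
$$k=\max\{k_0,\lceil n\log_2(1+B)\rceil\}=O(\log B).$$
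The truncation error is then at most $2^{-k}$. Truncation also keeps a frozen list of blocks independent of $f$. Applying (4) at depth $k$ gives
$$E(n,d,B)\ge\tfrac12c'k^{-2r/D},\qquad E_{\rm fr}(n,d,B)\ge\tfrac12c'k^{-r/D}.$$
Combining these bounds with (4) at depth $d$ proves the theorem. ∎
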